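# The Communication Price of Personalization in Federated Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the tradeoff between regret and communication in fully personalized federated bandits. Each of $M$ clients seeks her own best arm among $K$ over $T$ time slots. The only link between clients is that the matrix of mean rewards has rank at most $r$. With a budget of $B\ge M+K$ bits, the minimax regret is

$$\sqrt{(M+K)MT}+\min\Big\{\min(M,K)^{1/3}\Big(\frac{MKT}{B}\Big)^{2/3},\ MK\sqrt{\frac TB}\Big\},$$

up to factors polynomial in $r$ and $\log(MKT)$ in both regret and budget. The upper bound holds for every rank and needs no incoherence, conditioning or clustering assumption. The lower bound matches it whenever $r\ge4+\log_2\min(M,K)$ and $M+K\le MT$.

For $M=K$, about $\min\{T^{1/4},K\}$ bits per client are therefore necessary and sufficient for per-client regret of order $\sqrt T$. With polylogarithmically many bits, the best per-client regret is of order $\min\{T^{2/3},\sqrt{KT}\}$. The bottleneck lies entirely in the downlink.

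## 1 Introduction

Federated bandits let clients share the cost of exploration while exchanging few messages. Shi, Shen and Yang (2021) added personalization to this setting: each client optimizes a mixture of her local model and the global average, with weight $\alpha$ on the local model. Under full personalization ($\alpha=1$), their problem splits into $M$ unrelated games. The minimax regret is then of order $M\sqrt{KT}$ for $T\ge K$, and the server is of no use.

In recommender systems, one of their motivating applications, clients do want their own best items, but their tastes are related. The standard model of this relation is a low-rank reward matrix. It raises two questions: how much regret can federation save, and how much communication does the saving require?

Even with unlimited communication, the work we know of leaves the first question open. Jedra et al. (2024) ask whether regret $\mathrm{poly}(r)\sqrt{(M+K)N}$ is attainable after $N$ pulls. For the second question, results on homogeneous clients suggest that communication logarithmic in $T$ should suffice. We answer both questions for synchronous clients and show that logarithmic communication does not suffice.

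- We prove a lower bound for arbitrary interactive protocols. It applies even if the server sees every reward immediately and for free.
- We propose Personalized Federated Search and Completion (PF-SC), which matches the bound for every shape of matrix and every budget $B\ge M+K$. With enough bits, it attains regret $\mathrm{poly}(r)\sqrt{(M+K)MT}$ up to logarithms on every rank-$r$ instance.
- We show that about $M+K$ uplink bits always suffice. So do about $M+K$ broadcast bits, given shared randomness. The polynomial price comes from delivering information to each client over her own link.

## 2 Problem Formulation

### 2.1 Clients and Local Models

There are $M$ clients and $K\ge2$ arms. In slot $t\in[T]$, client $m$ pulls an arm $\pi_m(t)$ and observes its reward. Rewards are independent and $1$-subgaussian, and arm $k$ has mean $\mu_{k,m}\in[0,1]$ at client $m$. The unknown matrix $\mu$ has rank at most $r$. The parameters $M,K,T,r$ are known.

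With $\mu_{*,m}=\max_k\mu_{k,m}$, the *gap* of arm $k$ at client $m$ is $\mu_{*,m}-\mu_{k,m}$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\sum_{m=1}^M\big(\mu_{*,m}-\mu_{\pi_m(t),m}\big).$$

This is the objective of Shi et al. at $\alpha=1$, with communication treated as a constraint.

### 2.2 Communication

Each client has a private link to the server. In each slot the server may send a bit string to each client, the clients pull, and each client may reply. The cost is the total number of bits on all links. Silence is free, and both private and shared randomness are allowed.

### 2.3 Notation

For a budget $B\ge M+K$, let

$$n=M+K,\qquad \nu=\min(M,K),\qquad s_B=\frac{MK}{B}\le\nu,$$
$$\Phi=\min\big\{\nu^{1/3}(s_BT)^{2/3},\ \sqrt{MKs_BT}\big\},\qquad \bar R=\sqrt{nMT}+\Phi .$$

We write $x\lesssim y$ if $x\le C(r\log(2nT))^Cy$ for an absolute constant $C$. The notation $\tilde\Omega$ hides only logarithms.

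## 3 Lower Bound Analysis

**Theorem 1.** *Let $B\ge n$ and let $1\le\ell\le r-3$ be an integer. Put*

$$s=\Big\lfloor\frac{10^{-5}MK}{B\log(4T)}\Big\rfloor,\qquad \Gamma=\frac{s^{-2/\ell}}{16\ell},$$

*and suppose $s\ge1$. Consider any algorithm whose server sends at most $B$ bits in expectation on every instance, with no limit on the uplink. On some instance of rank at most $r$ with unit-variance Gaussian rewards,*

$$R(T)=\Omega\Big(\min\big\{\Gamma sT,\ (\Gamma\nu)^{1/3}(sT)^{2/3},\ \sqrt{MKsT}\big\}\Big).$$

The proof is in Appendix A. It splits the clients into $s$ groups and gives each group a block of good arms. To a client, her block looks the same as a large set of decoy arms shared by all groups. In about half of the groups, one client has one slightly better arm in the block. All these bonuses together add only one to the rank.

For a bonus of size about $\Delta$, an algorithm has four options:

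- It can tell clients which arms are in their block, which takes about $MK/s$ bits.
- It can have clients test the decoys too, at regret $MK/\Delta$.
- It can detect the bonuses on bad arms outside the blocks, at regret $\Gamma\nu/\Delta^2$.
- It can give up the bonuses, at regret $s\Delta T$.

The theorem shows that no combination of these does better.

**Corollary 1.** *If $r\ge4+\log_2\nu$, $n\le MT$ and $B\ge n$, every algorithm with budget $B$ has worst-case regret $\tilde\Omega(\bar R)$.*

## 4 PF-SC Algorithm

### 4.1 Challenges

First, an accurate measurement is cheap only on a nearly optimal arm. The matrix must therefore be completed from an arbitrary set of allowed entries, with few measurements per client.

Second, with $B$ bits our completion procedure can fail for about $s_B$ clients. At coarse accuracy these failures are too costly. They must be repaired by a search that clients carry out almost without instructions.

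Third, the server does not know which of its predictions are wrong. Clients must protect themselves when they are asked to measure a bad arm.

### 4.2 Algorithm Design

Assume without loss of generality that $r\le\nu$. For a sufficiently large absolute constant $c_0$, set

$$L=\lceil c_0\log(nT)\rceil,\quad J=rL,\quad \epsilon_l=2^{-l},\quad \xi_l=\epsilon_l/J^3,\quad w_l=\lceil 8L/\xi_l^2\rceil,$$
$$\epsilon_*=\sqrt{\frac n{MT}},\qquad s_p=\frac{M\epsilon_*}{\epsilon_p},\qquad \psi(\epsilon)=\min\Big\{\frac\nu{\epsilon^2},\frac{MK}\epsilon\Big\}.$$

The algorithm runs phases $p=1,2,\dots$ while $\epsilon_p\ge\epsilon_*$. There are at most $L$ phases, and $s_p\le M$. Each client holds an *incumbent* arm $O_m$ and an estimate $\theta_m$ of its mean.

**Queries.** A *level-$l$ query* on a pair $e=(k,m)$ makes client $m$ pull arm $k$ a total of $w_l$ times. It returns the sample mean, clipped to $[0,1]$ and rounded to the nearest multiple of $\xi_l$. A *guarded* query stops early and returns $\perp$ if, after some number $i$ of pulls,

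$$\text{sample mean}+\sqrt{2L/i}<\theta_m-5\epsilon_l .$$

Queries in phase $p$ have level $p$ unless stated otherwise.

Each phase, level and pair has its own stream of rewards, and a repeated query reuses the rewards already drawn from that stream. Given the past and the streams, the answers in a phase therefore form fixed tables. We write $Y_e$ for the unguarded level-$p$ answer on $e$, whether or not it is requested.

Queries are issued in batches whose lengths the server announces. A client with nothing to query pulls her incumbent. Requesting and reporting one answer costs $O(L)$ bits.

**Algorithm 1 (PF-SC).** Start with arbitrary incumbents, the set $H$ of all pairs, and predictions $\hat\mu_e=1/2$. In phase $p$:

1. Each client queries her incumbent and uploads $\theta_m=Y_{O_m,m}$.
2. If $s_p\le s_B$ and $\psi(\epsilon_p)\le s_B\epsilon_pT$, run SEARCH (Appendix B).
3. Delete from $H$ every pair $(k,m)$ with $\hat\mu_{k,m}<\theta_m-3\epsilon_p$.
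4. Run COMPLETE (Appendix C) on $H$ with parameter $s_p+s_B$. It abandons some clients, whose pairs leave $H$, and returns new predictions $\hat\mu_e$ for the other pairs.
5. Each client with a pair in $H$ is told her arm with the highest prediction, and makes a guarded query on it.
6. Each client takes her highest numerical level-$p$ answer of the phase. If it exceeds $\theta_m+2\xi_p$, that arm becomes her incumbent.

After the last phase, clients pull their incumbents. They also do so for the rest of the horizon if a step cannot be carried out or a resource bound of Lemma 2 or 3 would be exceeded. We analyze the full schedule and count regret only in its first $T$ slots.

## 5 Regret Analysis

**Theorem 2.** *For all $M,K,T,r$ and $B\ge n$, PF-SC sends $\lesssim B$ bits in $\lesssim1$ batches. On every instance of rank at most $r$, it has $R(T)\lesssim\bar R$.*

Combining Theorem 2 with Corollary 1 gives the tradeoff in the abstract. The square case is as follows.

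**Corollary 2.** *Let $M=K$, $T\ge2$ and $r\ge4+\log_2K$. With an average of $b\ge2$ bits per client, the minimax regret per client is*

$$\sqrt T+\min\big\{(T/b)^{2/3},\ \sqrt{KT/b}\big\},$$

*up to factors $\lesssim1$ in regret and budget. Up to the same factors, regret $\sqrt T$ per client requires $\min\{T^{1/4},K\}$ bits per client, and this many suffice.*

We now prove Theorem 2. If $\epsilon_*>1/2$, there are no phases and $R(T)\le MT\le2\sqrt{nMT}$. So assume $\epsilon_*\le1/2$. The definitions give

$$s_p\epsilon_pT=\frac{Mn}{s_p\epsilon_p}=\sqrt{nMT},\qquad \min\{\psi(\epsilon),s_B\epsilon T\}\le\Phi\quad\text{for all }\epsilon>0.\tag{1}$$

Call a probability *negligible* if it is at most $(nTL)^{O(1)}e^{-\Omega(L)}$, with absolute constants. For large $c_0$, the negligible events below have total probability at most $1/(nT)$. They contribute at most $1$ to the regret.

Let $G$ be the event that, in every stream of every level $l$, the mean of the first $i$ rewards is within $\sqrt{2L/i}$ of its expectation for all $i\le w_l$. The *excess* of a pull of arm $k$ by client $m$ is $(\mu_{O_m,m}-\mu_{k,m})_+$. The regret of a pull is at most its excess plus the gap of the incumbent.

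**Lemma 1.** *The complement of $G$ has negligible probability. On $G$, the following hold in phase $p$.*

*(a) A numerical level-$l$ answer has error at most $\xi_l$. The answer $\perp$ implies $\mu_{k,m}<\theta_m-5\epsilon_l$.*

*(b) A guarded query of level $l\le p$ has total excess $\lesssim1/\epsilon_p$. Any query lasts $\lesssim1/\epsilon_p^2$ slots.*

*(c) The mean of an incumbent never decreases. After the phase, it is at least $\mu_{k,m}-4\xi_p$ for every arm $k$ that client $m$ queried at level $p$.*

*Proof.* The probability bound and (a) follow from subgaussian tails and a union bound.

If a guarded query lasts $i+1\ge2$ pulls, the guard did not fire after $i$ pulls. Hence $\mu_{O_m,m}-\mu_{k,m}\le6\epsilon_l+2\sqrt{2L/i}$. The total excess is at most $1+6\epsilon_lw_l+2\sqrt{2Lw_l}\lesssim1/\epsilon_l$, which gives (b). Part (c) follows from (a) and step 6. ∎

The next two lemmas are proved in the appendices. Each holds on $G$, except with negligible probability.

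**Lemma 2.** *Let $s_p\le\nu$. After SEARCH, all but $\lesssim s_p$ clients have an incumbent, or an arm queried at level $p$, with gap at most $2\epsilon_p+4\xi_p$. SEARCH uses $\lesssim1$ batches and $\lesssim n$ bits. If $\epsilon_p<1/n$, each client makes $K$ guarded queries. Otherwise each client makes $\lesssim n/s_p$ queries, and $\lesssim\nu+M/s_p$ queries in total are unguarded.*

**Lemma 3.** *Let $T^{-1/2}\le s\le2M$, and suppose at most $L^4n$ pairs of $H$ have guarded answer $\perp$. COMPLETE abandons at most $L^2s$ clients. Among the remaining pairs with numerical answers, at most $L^2s$ are predicted with error above $\epsilon_p$. COMPLETE uses only guarded queries, in $\lesssim1$ batches, with $\lesssim n/s$ per client and $\lesssim n+MK/s$ in total.*

### 5.1 Exploration Loss

Let $q_p$ be the largest number of queries made by a client in phase $p$, and $U_p$ the number of unguarded queries in SEARCH. Step 1 has no excess. By Lemma 1,

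$$\text{excess in phase }p+M\epsilon_p\cdot(\text{length of phase }p)\ \lesssim\ \frac{Mq_p}{\epsilon_p}+\frac{U_p}{\epsilon_p^2}\ \lesssim\ \bar R.\tag{2}$$

To check the last inequality, note that $\lesssim n/s_p$ queries per client contribute $\lesssim\sqrt{nMT}$ by (1). If SEARCH is run, then $\psi(\epsilon_p)\le\Phi$, and its remaining cost is bounded as follows.

- If $\epsilon_p<1/n$, the cost is $MK/\epsilon_p=\psi(\epsilon_p)$.
- If $\epsilon_p\ge1/n$, then $\nu/\epsilon_p^2\le2\psi(\epsilon_p)$ and $M/(s_p\epsilon_p^2)\le\sqrt{nMT}$.

### 5.2 Exploitation Loss

Let $N_p$ be the number of clients whose incumbent has gap above $3\epsilon_p$ after phase $p$.

**Lemma 4.** *Except with negligible probability, $N_p\epsilon_pT\lesssim\bar R$ for all $p$.*

*Proof.* Call a pair *spoiled* once COMPLETE, in some phase $j$, has predicted it with error above $\epsilon_j$. An unspoiled pair that survives step 3 of phase $p$ has mean at least $\theta_m-3\epsilon_p-\epsilon_{p-1}=\theta_m-5\epsilon_p$. Its guarded answer is therefore numerical.

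By induction, Lemma 3 applies in every phase, and at most $L^3(s_p+s_B)\le L^4n$ pairs are spoiled by the end of phase $p$. At most as many clients have been abandoned.

Consider a client who has not been abandoned and has no spoiled pair. Her best arm survives step 3, since its prediction is at least $\theta_m-\xi_p-2\epsilon_p$. The arm she queries in step 5 thus has gap at most $2\epsilon_p$. Lemma 1(c) gives $N_p\lesssim s_p+s_B$.

If SEARCH is run, Lemmas 2 and 1(c) give $N_p\lesssim s_p$. If it is skipped, either $s_B<s_p$ or $s_B\epsilon_pT<\psi(\epsilon_p)$. In each case the claim follows from (1). ∎

Incumbents only improve. So a client whose gap after phase $p$ lies in $(3\epsilon_j,6\epsilon_j]$, with $j\le p$, is counted in $N_j$. The sum of the incumbents' gaps after phase $p\ge0$ is therefore at most

$$3M\epsilon_p+6\sum_j\epsilon_jN_j .$$

Over $T$ slots the second term contributes $\lesssim\bar R$ by Lemma 4. During the phases, the first term is covered by (2). After the last phase it contributes at most $6M\epsilon_*T=6\sqrt{nMT}$. Adding the excess from (2) gives $R(T)\lesssim\bar R$.

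### 5.3 Communication Cost

Each phase uses $\lesssim1$ batches and $\lesssim n+MK/(s_p+s_B)\le2B$ bits. There are at most $L$ phases. This completes the proof of Theorem 2. ∎

## 6 Algorithm Enhancement

Theorem 1 restricts only the downlink. The uplink can indeed be kept small.

**Corollary 3.** *Theorem 2 remains true with $\lesssim n$ uplink bits. With shared randomness and a broadcast channel on which each bit is counted once, $\lesssim n$ bits suffice for regret $\lesssim\sqrt{nMT}$.*

*Proof.* Only step 4(a) in Appendix C can use more than $\lesssim n$ bits. There the server needs a sample of $a+a'\lesssim M$ "hits", which are pairs whose answers fall outside an interval known to the server.

Let the server send this interval, restricted to multiples of $\xi_p$, with each request. Each client uploads only her number of hits. The server then requests a uniformly random ordered selection of $a+a'$ of all the hits. This selection has the same distribution as the first $a+a'$ hits.

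For the second claim, take $B=MK$, so that $\Phi\le\sqrt{nMT}$, and broadcast all uploads. Every client can then simulate the server from the shared random seed. ∎

## 7 Discussions

The results are information-theoretic. COMPLETE uses exhaustive search, and we do not know a polynomial-time algorithm with the same guarantee. We have not optimized the powers of $r$ and $L$, and we do not treat budgets below $M+K$.

Once $T$ exceeds a fixed polynomial in $n$, Theorem 1 with $\ell=1$ is already tight for rank $4$. For shorter horizons our matching bound uses logarithmic rank, and the exact tradeoff at constant rank remains open.

## 8 Related Works

**Personalized federated bandits.** For the mixed objective of Shi et al. (2021), Réda et al. (2022) proved an instance-dependent lower bound, and Shidani and Vakili (2024) matched it up to a constant. These works couple clients through the objective and count communication rounds. Here clients are coupled through the structure of their means. Few rounds suffice, but the number of bits can be polynomial.

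**Communication in bandits.** For clients with a common model or known features, near-optimal regret is attainable with communication at most polylogarithmic in $T$ (Wang et al., 2020; Huang et al., 2021; Amani et al., 2023). Karpov and Zhang (2023) study the tradeoff between regret and rounds.

**Low-rank bandits.** Under incoherence, Jain and Pal (2023) obtain per-client regret of order $T^{2/3}$ for general rank and $\sqrt T$ for rank one, in the synchronous model used here. Clustered clients are treated by Pal et al. (2023), Lee et al. (2023) and Lu and Zhang (2026). For one random client per step and well-conditioned incoherent matrices, Jedra et al. (2024) obtain $\tilde O(r^{5/4}n^{3/4}\sqrt N)$ after $N$ pulls. These are centralized models.

**Techniques.** Hiding an induced matching is a familiar device in communication lower bounds (Goel et al., 2012), as is hiding useful items among common decoys (Dobzinski et al., 2014).

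SEARCH builds on adaptive column sampling (Krishnamurthy and Singh, 2014), barycentric spanners (Awerbuch and Kleinberg, 2004) and the determinant argument for linear bandits (Dani et al., 2008). COMPLETE adapts the container method (Kleitman and Winston, 1982), in which a short description specifies a small superset of a hidden set. It also uses a leave-one-out leverage bound (Cohen et al., 2015) and an exchange argument from optimal design (Madan et al., 2019).

## 9 Conclusions

Under low-rank structure, federation reduces the regret of fully personalized clients from $M\sqrt{KT}$ to about $\sqrt{(M+K)MT}$. We have determined how much of this gain each communication budget buys. The full gain can require polynomially many downlink bits per client.

## Appendix A: Proofs for the Lower Bound Analysis

**Two standard bounds.** These hold with unlimited communication.

Identical clients form a single $K$-armed bandit with $MT$ pulls. Its minimax regret is at least $\sqrt{(K-1)MT}/27$ when $MT\ge K-1$ (Lattimore and Szepesvári, 2020, Theorem 15.2).

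Next, independently for each client, give a random one of arms $1,2$ the mean $1/2+1/(4\sqrt T)$, the other the mean $1/2$, and all remaining arms the mean $0$. The rank is at most $2$. The histories under one client's two options have KL divergence at most $1/32$. By Pinsker's inequality each client has regret $\Omega(\sqrt T)$, for a total of $\Omega(M\sqrt T)$.

### A.1 Proof of Theorem 1

Let $c=10^{-5}$ and

$$\Delta=\min\Big\{\frac\Gamma2,\ \Big(\frac{\Gamma\nu}{sT}\Big)^{1/3},\ \sqrt{\frac{MK}{sT}}\Big\}\le\frac1{32}.$$

We must show regret $\Omega(\Delta sT)$. If $\Delta<T^{-1/2}$, this follows from the bound $\Omega(M\sqrt T)$. Otherwise suppose, for a contradiction, that the regret is at most $R=c\Delta sT$ on every instance. Then

$$R\Delta\le cMK,\qquad R\Delta^2\le c\Gamma\nu.\tag{3}$$

**The prior.** Since $B\ge n$, we have $s\le c\nu$. Form $s$ groups of $m_0=\lfloor M/s\rfloor\ge M/(2s)$ clients. Leftover clients have mean $0$ on every arm.

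Arm $1$ is the *safe* arm. Among the other arms, choose uniformly random disjoint blocks $S_1,\dots,S_s$, each of size $k_0=\lfloor(K-1)/(2s)\rfloor\ge K/(8s)$. The remaining arms, at least $sk_0$ of them, are *decoys*.

Fix grid points $x_1,\dots,x_s\in[0,1]^\ell$ at pairwise distance at least $s^{-1/\ell}/2$. A client in group $g$ has the following base means:

- $1/2+\Delta$ on the safe arm;
- $1/2$ on each decoy;
- $1/2-\|x_g-x_{g'}\|^2/(4\ell)$ on each arm of $S_{g'}$.

The last value equals $1/2$ if $g'=g$ and lies in $[1/4,1/2-\Gamma]$ otherwise.

Each group is independently *active* with probability $1/2$. An active group $g$ gets a uniformly random special client and a uniformly random special arm in $S_g$. Add $2\Delta$ to every pair of a special client and a special arm, whether or not they belong to the same group.

On the grouped clients, each arm's mean is a linear combination of $1$, the $\ell$ coordinates of $x_g$, $\|x_g\|^2$, and the indicator of being special. The rank is thus at most $\ell+3$.

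Call a pull of another group's block a *cross pull*. The instance has three properties.

- Every cross pull has gap at least $\Gamma/2$.
- In an inactive group, every arm except the safe one has gap at least $\Delta$.
- For a special client, every arm except her group's special arm has gap at least $\Delta$.

**A pair of instances.** Choose $g$ uniformly and draw $\mu$ from the prior conditioned on $g$ being inactive. Choose $m$ in group $g$ and $k\in S_g$ uniformly. Let $\mu'$ be obtained by activating $g$ with special client $m$ and special arm $k$. Then $\mu'$ follows the prior conditioned on $g$ being active.

Let $\tau=\lceil1/(400\Delta^2)\rceil$, and let $E$ be the event that $m$ pulls $k$ at least $\tau$ times. Write $p_0$ and $p_1$ for the probabilities of $E$ under $\mu$ and $\mu'$, averaged over these choices.

**Step 1: a client tests little of her block.** Fix $g$ and a client $m$ in group $g$, and condition on $g$ being inactive. Let $\omega$ consist of her means, all her potential rewards, and all random seeds of the algorithm. Given $\omega$, the block $S_g$ is a uniformly random $k_0$-subset of her arms of mean $1/2$.

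Hence $\mathbb P(A\subseteq S_g\mid\omega)\le s^{-|A|}$ for every set $A$ of arms. For any set $U$ determined by $\omega$,

$$\mathbb E\big[e^{|U\cap S_g|}\mid\omega\big]=\sum_{A\subseteq U}(e-1)^{|A|}\,\mathbb P(A\subseteq S_g\mid\omega)\le e^{2|U|/s}.$$

Her *record* $\Pi$ is the list of bits she receives, each tagged with its slot. There are at most $(2T)^i$ records with $|\Pi|=i$ bits. Together with $\omega$, a record determines the set $U(\Pi)$ of non-safe arms that she pulls at least $\tau$ times. Summing over all possible records,

$$\mathbb E\sum_\Pi(4T)^{-|\Pi|}\exp\big(|U(\Pi)\cap S_g|-2|U(\Pi)|/s\big)\le2 .$$

Keep only the realized record $\Pi_m$, write $U_m=U(\Pi_m)$, and apply Jensen's inequality:

$$\mathbb E|U_m\cap S_g|\le\log2+\log(4T)\,\mathbb E|\Pi_m|+\frac2s\,\mathbb E|U_m| .$$

Now sum over $g$ and $m$. Conditioning on inactivity costs a factor of $2$, and each arm of $U_m$ costs regret at least $\tau\Delta$. Since $sm_0k_0\ge MK/(16s)$ and $M\le B$, (3) gives

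$$p_0\le\frac{16s}{MK}\Big(3B\log(4T)+\frac{4R}{s\tau\Delta}\Big)\le48c+25600c<0.3 .$$

**Step 2: the other observations reveal little.** Stop the whole system after the slot in which $m$ pulls $k$ for the $\tau$-th time, or at time $T$. The stopped history determines $E$.

The instances $\mu$ and $\mu'$ differ, by $2\Delta$, only on $(k,m)$ and on cross pairs that involve $m$ or $k$. Let $Z$ count the cross pulls that involve $m$ or $k$. By the chain rule, the KL divergence from the stopped history under $\mu$ to that under $\mu'$ is at most $2\Delta^2(\tau+\mathbb E_\mu Z)$.

The expected total number of cross pulls is at most $2R/\Gamma$ on every instance. So the average of $\mathbb E_\mu Z$ is at most

$$\frac2s\Big(\frac1{m_0}+\frac1{k_0}\Big)\frac{2R}\Gamma\le\frac{40R}{\Gamma\nu}.$$

By (3), the average divergence is at most $1/200+2\Delta^2+80c<0.02$. The inequalities of Pinsker and Jensen give $p_1\le p_0+0.1<1/2$.

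**Step 3: conclusion.** We have $\tau-1\le T/2$. When $E$ fails under $\mu'$, the special client therefore loses at least $\Delta T/2$. The Bayes regret is at least

$$\frac s2\cdot\frac12\cdot\frac{\Delta T}2>R,$$

a contradiction. ∎

### A.2 Proof of Corollary 1

The two standard bounds give $\Omega(\sqrt{nMT})$. If $s=0$ in Theorem 1, then $s_B=O(\log 4T)$, and $\Phi$ exceeds $\sqrt{nMT}$ by at most a logarithmic factor.

Otherwise take $\ell=1+\lfloor\log_2\nu\rfloor$, so that $\Gamma\ge1/(64\ell)$. Theorem 1 gives $\tilde\Omega(\min\{s_BT,\Phi\})$. If $s_BT<\Phi$, then $s_BT<\nu$, and so $\Phi\le\nu\le\sqrt{nMT}$. ∎

## Appendix B: SEARCH and the Proof of Lemma 2

Write $\epsilon,\xi,s$ for $\epsilon_p,\xi_p,s_p$.

A *spanner* of a finite family of vectors is a linearly independent subfamily that represents every member with coefficients in $[-1,1]$. By Cramer's rule, a subfamily that is a basis of maximum volume for the span is a spanner. In particular, a matrix of rank at most $\rho$ with entries in $[-1,1]$ factors as $\langle u_m,v_k\rangle$ with $u_m,v_k\in[-1,1]^\rho$. In this appendix, fix such a factorization of $\mu$ with $\rho=r$.

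If $s<1$ or $\epsilon<1/n$, SEARCH has every client make a guarded query on every arm, and no answers are sent. Lemma 2 is then immediate.

Otherwise SEARCH runs iterations $j=0,1,\dots,J-1$. In iteration $j$ it has *anchor arms* $k_1,\dots,k_j$, which define vectors

$$x_m=(Y_{k_1,m},\dots,Y_{k_j,m}).$$

Each iteration either adds an anchor or stops. It is built from the following two operations.

### B.1 Sweeps and Checks

A **sweep** takes a set of pairs $e$ with vectors $f_e\in\mathbb R^j$. For $l=1,\dots,p$:

1. Choose a spanner of the remaining vectors, and make level-$l$ guarded queries on its pairs.
2. If $f_e=\sum_ic_if_{e_i}$ in this spanner, predict $\mu_e$ by the same combination of the answers.
3. Delete $(k,m)$ if its prediction is below $\theta_m-\frac32\epsilon_l$.

In a **check**, client $m$ is told the surviving arm $\hat k_m$ with her highest final prediction, if there is one. She makes guarded queries on $\hat k_m$ and on $\lceil LK/s\rceil$ privately drawn uniform arms. She uploads only two results: that of $\hat k_m$, and the random arm with the highest numerical answer.

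An **alarm** occurs in any of the following cases.

- A sweep query returns $\perp$. That sweep then ends.
- An uploaded pair survived its sweep, and its answer is $\perp$ or differs from its final prediction by more than $\epsilon+\xi$.
- An uploaded pair was deleted in its sweep, and its answer exceeds $\theta_m$.

By Lemma 1(a), each alarm identifies a pair $e$ and a level $l$ at which its prediction had error above $\epsilon_l$. In the first case this is the level before the refused query, and no level-$1$ query is refused. In the other two cases it is level $p$ and the level of deletion, respectively. Since $j\xi_l\le\epsilon_l/2$, the server obtains a relation with at most $j$ terms such that

$$f_e=\sum_ic_if_{e_i},\qquad|c_i|\le1,\qquad\Big|\mu_e-\sum_ic_i\mu_{e_i}\Big|\ge\frac\epsilon2.\tag{4}$$

### B.2 One Iteration

Each iteration defines a set of *covered* clients. We show that all but $\lesssim s$ clients are covered. We also show that a new anchor $k$ always comes with a relation among at most $j+1$ clients such that

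$$x_m=\sum_ic_ix_{m_i},\qquad|c_i|\le1,\qquad\Big|\mu_{k,m}-\sum_ic_i\mu_{k,m_i}\Big|\ge\frac\epsilon{4J}.\tag{5}$$

**Case $M\le K$.** Every client queries the anchors, unguarded, and uploads $x_m$. The server runs one sweep per arm, in parallel, with $f_{(k,m)}=x_m$.

At each level it selects the spanners one arm at a time. A client who has been selected $\lceil K/s\rceil$ times in this iteration is removed from all later selections. There are at most $KJL$ selections, so at most $JLs$ clients are removed. The others are covered, and they perform a check unless an alarm has already occurred.

If there is an alarm, its arm becomes an anchor, and (4) gives (5). Otherwise SEARCH stops.

**Case $M>K$.** Draw a fresh committee of $N=K+\lceil M/s\rceil\le2M$ uniform clients, with replacement. Its members query the anchors, unguarded, and upload their vectors. From the distinct members, the server successively extracts $s'=\lceil sN/M\rceil$ disjoint *panels*. Each panel is a spanner, possibly empty, of the members not yet used.

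A client is covered if every panel represents her vector with coefficients in $[-1,1]$. Every committee member outside the panels is covered.

There are at most $(M+1)^{js'}\le e^{js'L}$ possible families of panels. Suppose a fixed family leaves more than $M(js'+1)L/N$ clients outside its panels uncovered. The committee misses all of them with probability at most $e^{-(js'+1)L}$. Take a union bound over the families and use $s'\le2sN/M\le4s$. Except with probability $e^{-L}$, at most $\bar s=6JLs$ clients are uncovered.

Split the arms evenly among the panels. Each panel member queries her panel's arms, unguarded, which is at most $1+M/s$ queries. For each arm $k$, choose $f_k\in\mathbb R^j$ with $\langle f_k,x_i\rangle=Y_{k,i}$ for all members $i$ of its panel. Run one sweep per client, with $f_{(k,m)}=f_k$, followed by a check if that sweep raised no alarm.

The server examines $\lfloor\bar s\rfloor+1$ clients with alarms, or all of them if there are fewer. Each queries, unguarded, the anchors and the at most $j+1$ arms in her relation (4). If none of them is covered, then no covered client has an alarm, and SEARCH stops.

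Otherwise let $m$ be an examined covered client. The values $\langle f_k,x_m\rangle$ satisfy her relation exactly. So one of its arms has $|\mu_{k,m}-\langle f_k,x_m\rangle|\ge\epsilon/(2J)$. The new anchor is the arm $k$ of the relation that maximizes $|Y_{k,m}-\langle f_k,x_m\rangle|$. Represent $x_m$ by the panel of $k$. The discrepancy in (5) is then at least $\epsilon/(2J)-(j+2)\xi\ge\epsilon/(4J)$.

In both cases, the resource bounds of Lemma 2 follow by counting the queries above, using $1\le s\le\nu$.

### B.3 Termination

Let $\Sigma=\xi^2I+\sum_{i\le j}v_{k_i}v_{k_i}^\top$, and let $u=u_m-\sum_ic_iu_{m_i}$ as in (5). Then $\|u\|^2\le rJ^2$, and $|\langle u,v_{k_i}\rangle|\le J\xi$ for every old anchor. Hence

$$u^\top\Sigma u\le2J^3\xi^2\le\Big(\frac\epsilon{4J}\Big)^2\le\langle u,v_k\rangle^2 .$$

By Cauchy–Schwarz, $v_k^\top\Sigma^{-1}v_k\ge1$, so each new anchor at least doubles $\det\Sigma$. After $J=rL$ anchors, the trace bound on the determinant would give $2^{rL}\le(1+J/\xi^2)^r$. This is false for large $c_0$, so SEARCH stops before adding $J$ anchors.

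### B.4 Correctness

Call a covered client *unserved* if neither her incumbent nor $\hat k_m$ has gap at most $2\epsilon+4\xi$. This property is determined before she draws her random arms.

Suppose a covered client draws her best arm and has no alarm. That arm's answer is numerical, so her uploaded random arm $k$ has $Y_{k,m}\ge\mu_{*,m}-\xi$.

- If $k$ was deleted, then $Y_{k,m}\le\theta_m$, and her incumbent has gap at most $2\xi$.
- If $k$ survived, then $Y_{k,m}\le Y_{\hat k_m,m}+2\epsilon+2\xi$, and $\hat k_m$ has gap at most $2\epsilon+4\xi$.

Thus an unserved client who draws her best arm raises an alarm. If more than $s$ clients are unserved, SEARCH stops in that iteration with probability at most $(1-1/K)^{LK}\le e^{-L}$. A union bound over the iterations proves Lemma 2. ∎

## Appendix C: COMPLETE and the Proof of Lemma 3

Write $\epsilon,\xi$ for $\epsilon_p,\xi_p$, and put $\rho=2r$ and $\gamma=r^2L^5$. To *read* a pair means to obtain its guarded answer.

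Let $\mathcal N$ be a $\xi$-net, in the entrywise maximum norm, of the matrices of rank at most $r$ with entries in $[0,1]$, chosen inside that class. Discretizing the factors gives such a net with $\log|\mathcal N|\le rnL$. Let $\mathcal Z$ be the grid of mesh $\xi/\rho$ in $[-1,1]^\rho$, so that $\log|\mathcal Z|\le rL$.

### C.1 Containers

A *piece* is a set of pairs with a common arm. We write $m\in c$ if client $m$ occurs in piece $c$. Fix disjoint pieces on a client set $I$, a list of pieces $c_1,\dots,c_a$ with repetitions allowed, and $z\in\mathcal Z^a$. Define

$$\lambda_m(v;z)=\sup\Big\{\min(1,\langle u,v\rangle^2):\ u\in\mathbb R^\rho,\ \sum_{i:\,m\in c_i}\langle u,z_i\rangle^2\le1\Big\}.$$

Call $v\in\mathcal Z$ *plausible* for piece $c$ if

$$\sum_{m\in c}\lambda_m(v;z)\le\beta:=\frac{16\rho|I|}{a}.$$

The *container* $C(z)$ includes the pair of client $m$ in piece $c$ if $\lambda_m(v;z)=1$ for some $v$ plausible for $c$.

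**Lemma 5.** *(a) For every $z$, the container $C(z)$ has at most $2\rho\beta$ pairs in each piece.*

*(b) Assign a vector $v_c\in\mathcal Z$ to each piece. Let $c_0,\dots,c_a$ be i.i.d. pieces, and let $z^*=(v_{c_1},\dots,v_{c_a})$. With probability at least $7/8$, the vector $v_{c_0}$ is plausible for $c_0$ under $z^*$.*

*Proof.* (a) Fix a piece and work in the span of its plausible vectors, which we may assume is nonzero. Choose plausible $y_1,\dots,y_{2\rho-1}$, with repetitions allowed, to maximize the determinant of $\Sigma=\sum_iy_iy_i^\top$.

For a plausible $v$, let $\Sigma'=\Sigma+vv^\top$. Deleting one of these $2\rho$ vectors, say $y$, multiplies $\det\Sigma'$ by $1-y^\top\Sigma'^{-1}y$. The numbers $y^\top\Sigma'^{-1}y$ sum to at most $\rho$, and by maximality $v$ has the smallest. Hence $vv^\top\preceq\Sigma'/2$, that is, $vv^\top\preceq\Sigma$.

It follows that $\lambda_m(v;z)\le\sum_i\lambda_m(y_i;z)$ for every plausible $v$. Summing over the clients of the piece proves (a).

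(b) Fix $m$, and let $\Sigma=\sum v_{c_i}v_{c_i}^\top$ over the $i\in\{0,\dots,a\}$ with $m\in c_i$. For these $i$, the numbers $\tau_i=v_{c_i}^\top\Sigma^+v_{c_i}$ sum to at most $\rho$.

Let $x=\langle u,v_{c_i}\rangle^2$, and suppose the other terms of $u^\top\Sigma u$ sum to at most $1$. Cauchy–Schwarz gives $x\le\tau_i(1+x)$, so $\min(1,x)\le2\tau_i$. By exchangeability,

$$\mathbb E\sum_{m\in c_0}\lambda_m(v_{c_0};z^*)\le\frac{2\rho|I|}{a+1}\le\frac\beta8 .$$

Markov's inequality proves (b). ∎

### C.2 The Procedure

COMPLETE runs $L$ rounds. In each round it groups the clients that still have unpredicted pairs, so that within a group the numbers of such pairs lie in a dyadic range $[d,2d)$. There are at most $L$ groups. Groups with at most $s$ clients are abandoned. The others are processed in parallel as follows.

Let $I$ be the group, $F$ its set of unpredicted pairs, and $h=|F|\ge d|I|$. The procedure builds a set $F'\subseteq F$ of pairs deferred to the next round.

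1. If $h\le L^5\gamma n$, read all of $F$. Predict each pair by its answer, using $0$ for $\perp$, and finish with $F'=\emptyset$.
2. Read $2rnL^2\gamma$ uniform pairs of $F$. Choose $A\in\mathcal N$ within $2\xi$ of all the numerical answers. Call a pair of $F$ *dirty* if its answer is $\perp$ or differs from $A_e$ by more than $2\xi$.
3. Cut each arm's pairs into pieces of size $\sigma=\lfloor h/(16K)\rfloor$, and put the leftover pairs in $F'$. Read $\gamma$ uniform pairs of each piece. If any is dirty, put the piece in $F'$.
4. Let $W$ be the set of pairs of $F$ whose answer is numerical and differs from $A_e$ by more than $\epsilon/2$. Set
   $$a=\lceil r^2L^2|I|/\sigma\rceil,\qquad a'=32arL,\qquad Q=\lceil8(a+a')h/s\rceil .$$
   Repeat the following $L$ times.
   - (a) Read $Q$ uniform pairs of $F$. Those in $W\setminus F'$ are *hits*. If there are fewer than $a+a'$ hits, skip (b) and (c).
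   - (b) Let $c_1,\dots,c_a$ be the pieces of the first $a$ hits. Flag every client who occurs in more than $\gamma$ of them, counted with multiplicity. Read the other clients' pairs in these pieces, and flag each client with a dirty one. Put all pairs of flagged clients in $F'$.
   - (c) Choose $z\in\mathcal Z^a$ to minimize how many of the next $a'$ hits lie outside $F'\cup C(z)$. Add $C(z)$ to $F'$.
5. Predict $A_e$ for every $e\in F\setminus F'$.

All uniform draws are independent. After step 1, we have $h/(32K)\le\sigma\le|I|$ and $a\sigma\le2r^2L^2|I|$.

### C.3 Few Pairs Are Deferred

The net point closest to $\mu$ is a valid choice in step 2. By a union bound over $\mathcal N$, except with negligible probability, $A$ differs by more than $2\xi$ from at most $h/(L\gamma)$ numerical answers in $F$. There are at most $L^4n\le h/(L\gamma)$ answers $\perp$. So at most $2h/(L\gamma)$ pairs are dirty.

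Step 3 defers at most $h/16$ leftover pairs. A piece is rejected with probability at most $\gamma$ times its dirty fraction, so the rejected pieces contain at most $2h/L$ pairs in expectation. Except with negligible probability, every accepted piece has dirty fraction at most $L/\gamma$.

Hits lie in accepted pieces. So step 4(b) flags at most

$$\frac{(1+L)a\sigma}{\gamma}\le\frac{4|I|}{L^2}$$

clients, who own at most $8h/L^2$ pairs. By Lemma 5(a), step 4(c) adds at most $2\rho\beta h/\sigma\le128h/L^2$ pairs.

Altogether $\mathbb E|F'|\le h/16+138h/L$, plus a negligible fraction of $h$. This is at most $h/2$ for large $c_0$. After $L$ rounds no unpredicted pair remains, except with probability $MK2^{-L}$.

### C.4 Few Errors Escape

The matrix $\mu-A$ has rank at most $\rho$ and entries in $[-1,1]$. Factor it and round the arm vectors to the grid. This gives $u_m\in\mathbb R^\rho$ and $v_k\in\mathcal Z$ with

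$$|\mu_{k,m}-A_{k,m}-\langle u_m,v_k\rangle|\le\xi .$$

Pairs that are not dirty have $|\langle u_m,v_k\rangle|\le4\xi$. Pairs in $W$ have $|\langle u_m,v_k\rangle|\ge\epsilon/2-2\xi\ge4\sqrt\gamma\,\xi$. Give each piece the vector of its arm.

Consider a repetition of step 4 that starts with more than $s$ pairs in $W_0=W\setminus F'$. The expected number of hits is at least $8(a+a')$. By Chebyshev's inequality, the repetition is skipped with probability at most $1/4$. Given that it is not skipped, the first $a+a'$ hits are i.i.d. and uniform on $W_0$.

Let $(k,m)$ be a further independent uniform pair of $W_0$, in piece $c_0$. Let $z^*$ list the vectors of $c_1,\dots,c_a$. If $m$ is flagged, her pair is deferred.

If $m$ is not flagged, she occurs in at most $\gamma$ of these pieces and none of her pairs in them is dirty. The vector $u=u_m/(4\sqrt\gamma\,\xi)$ then shows that $\lambda_m(v_k;z^*)=1$. So her pair lies in $C(z^*)$ whenever $v_k$ is plausible for $c_0$. By Lemma 5(b), the set $F'\cup C(z^*)$ misses at most $1/8$ of $W_0$ in expectation.

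The next $a'$ hits are independent of the pieces and the flags. By Hoeffding's maximal inequality, the minimizer in step 4(c) increases the expected missed fraction by at most

$$\sqrt{\frac{a\log|\mathcal Z|}{2a'}}\le\frac18 .$$

Including the chance of a skip, each repetition at least halves the expected size of $W\setminus F'$, as long as that size exceeds $s$. After $L$ repetitions, $|W\setminus F'|\le s$ except with probability $h2^{-L}$.

A pair outside $W$ with a numerical answer has $|A_e-\mu_e|\le\epsilon$. Summing over groups and rounds gives at most $L^2s$ errors and at most $L^2s$ abandoned clients.

### C.5 Resources

Steps 1, 2, 3 and 4(b) read $\lesssim n$ pairs. Step 4(a) reads $Q\lesssim1+|I|K/s$ pairs, since $ah\le64r^2L^2|I|K$.

A client owns at most $2d\le2h/|I|$ pairs, and $|I|>s$. So she reads $\lesssim n/s$ pairs in step 1, and at most $\gamma$ in step 4(b). In each of steps 2, 3 and 4(a), her number of reads is a sum of independent indicators with mean $\lesssim n/s$. By a Chernoff bound it is at most twice its mean plus $3L$, except with negligible probability.

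Since $n/s\ge1/2$, all these quantities are $\lesssim n/s$. There are $O(L^2)$ batches. This proves Lemma 3. ∎
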